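# Significance Tests of Sparse Instance-Wise Explanations under Mask Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localizer selects, for each input, a few features that are claimed to suffice for predicting the outcome. Masking the other features and retraining cannot verify this claim, because the position of the mask may encode the outcome. For finite-valued data and any black-box localizer that keeps at most $k$ features, we construct a leak-free mask of size $O(k^2\log(2/\varepsilon))$ and a test of the claim. Suppose that every configuration of $2k$ features has positive probability and that the features can be sampled conditionally. Then the test has finite-sample level $\alpha$ for every fitted predictor. If the leak-free mask loses $\varepsilon$ in Brier risk and the predictor has regret at most $\varepsilon/32$, the test rejects using $O(\varepsilon^{-1}\log(1/\alpha))$ inference observations, regardless of $k$ and the dimension. A sparse explanation is thus either refuted or repaired. When no sampler is available, regret assumptions give an asymptotically valid version. We show that the size $k^2$ and the inference sample size are optimal in order, and that tests which never query the black boxes on new inputs need exponentially many observations in the worst case.

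## I. Introduction

Explanations of black-box models are usually instance-wise: a saliency map or a rationale marks different features in different inputs. Before an explanation is used as scientific evidence, one would like to test it against the population.

Dai, Shen, and Pan [1] test a fixed set of features by masking it, refitting, and comparing risks. They also apply their tests to masks chosen by Grad-CAM [2], as a way to evaluate localization methods [1, Sec. VI-E]. An input-dependent mask, however, is itself information for the refitted model. A localizer that keeps the first pixel for one class and the second pixel for the other loses no accuracy, even if both pixels are noise.

This article asks whether an arbitrary localizer can be tested in spite of such leakage. The natural remedy is to redraw the masked features and see whether the outcome changes. But the redrawn input may lie where no labels are ever observed. We show how to avoid such inputs when the explanation is sparse.

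### A. Existing methods and their limitations

Earlier work falls into four groups.

(i) *Retraining methods* [1], [3] are known to be distorted by leakage, and learned localizers can exploit it [4]–[6].

(ii) *Corrected scores* evaluate a surrogate trained on random masks [4], or add a penalty for encoding [7]. Their guarantees concern population quantities. We show that the surrogate score can require exponentially many labels to test. Other obstacles to auditing local explanations appear in [8], [9].

(iii) *Sequential selection* prevents leakage by design [10], but does not assess a given localizer.

(iv) *Randomization tests* treat a fixed feature set [11]–[13], or the response of a fitted model at one input [14].

### B. Contributions

The data are finite-valued throughout. Except in the third item below, the localizer keeps at most $k$ of $d$ features.

- We construct a leak-free *closure* of any localizer. Under any distribution, its risk gap is bounded by the variation of the Bayes rule across an exchangeable pair of inputs, up to an exponentially small term (Theorem 2).
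- Under a positivity assumption, this yields two tests. One uses a conditional sampler, is valid in finite samples, and has dimension-free power given an accurate predictor. The other replaces the sampler by regret assumptions like those of [1] (Theorems 3–6).
- For independent features, we show that the detected signal reflects contradictions on typical inputs. We also treat localizers that mask few features instead of keeping few (Theorems 7 and 8).
- We prove lower bounds on the size of the closure and on the sample size (Theorems 9 and 10).

To our knowledge, these are the first tests of instance-wise sufficiency with a power guarantee against leaking localizers that is not exponential in $k$.

The closure is a randomized form of the classical proof that short certificates give shallow decision trees [15], [16]. Sampling a consistent input and querying what it queried goes back to [17]. Smyth [18] proved an approximate version for independent bits, which was applied to explanations in [19]. The certificate results start from certificates known to be valid or nearly so. Theorem 2 allows arbitrary claims and distributions, and measures their defect by a testable quantity. Testing through a reversible move follows [20], and paired loss differences were used in [12].

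Section II presents the tests and Section III their Type II errors. Section IV contains the lower bounds, and Section V gives examples. Proofs are in the Appendix.

## II. The Proposed Black-Box Tests

Let $X=(X_1,\dots,X_d)$ take values in a finite product set, and let $Y$ be a class label. Predictors return probability vectors and are scored by the Brier loss $l(p,y)=\|p-\mathbf 1_y\|^2$. The Bayes rule $f^*$ is the vector of conditional class probabilities. The regret of $f$ is $R(f)-R(f^*)=\mathbb E\|f(X)-f^*(X)\|^2$.

A localizer is a fixed map $K$ from inputs to subsets of $\{1,\dots,d\}$, with $|K(x)|\le k$ and $k\ge1$. The hypothesized features at $x$ are $\mathcal S(x)=K(x)^c$. We test whether they are irrelevant in each context where the localizer says so:

$$H_0:\quad Y\perp X\mid X_{K(x)}=x_{K(x)}\quad\text{for every }x\text{ in the support of }X.\tag{1}$$

This is a family of context-specific independences [21]. Equivalently, $f^*$ is constant on every *cell*

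$$C(x)=\{z\text{ in the support}:z_{K(x)}=x_{K(x)}\}.$$

The conditioning event in (1) specifies the retained values. It does not specify which mask was selected.

### A. Connection to risk invariance

A *mask* is a set $V$ of retained features, generated from $X$ and independent randomness. Its risk gap after ideal retraining is

$$\Delta(V)=\min_g\mathbb E\,l(g(V,X_V),Y)-R(f^*)=\mathbb E\big\|f^*(X)-\mathbb E[f^*(X)\mid V,X_V]\big\|^2 .$$

Call $V$ *leak-free* if $\mathbb P(V=v\mid X=x)$ depends on $x$ only through $x_v$, for every $v$. This is the missing-at-random condition [22]. It implies that observing $V=v$ adds nothing to observing $X_v$. Write

$$\Delta_r=\inf\{\Delta(V):V\text{ is leak-free and }|V|\le r\}.$$

**Assumption A** (Positivity). Every assignment of values to at most $2k$ features has positive probability.

**Lemma 1.** *(a) $H_0$ implies $\Delta(K)=0$. The converse holds if $K$ is leak-free.*

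*(b) Under Assumption A and $H_0$, if two points $x,x'$ of the support agree on $K(x)\cap K(x')$, then $f^*(x)=f^*(x')$.*

By (a), hypothesis (1) is the risk invariance of [1] when the mask is fixed. For a leaking mask, retraining may reveal no gap although (1) is false. Part (b) gives a consequence of (1) that compares two inputs with different masks. It remains to find such pairs among typical inputs.

### B. The closure of a localizer

Begin with every feature hidden. In each round, guess the explanation from the visible features and reveal the guessed features:

$$V_0=\emptyset,\qquad G_t\sim q_t(\cdot\mid V_t,X_{V_t}),\qquad V_{t+1}=V_t\cup G_t .\tag{2}$$

Here $q_t$ is a distribution on sets of size at most $k$. The *closure* $V_T$ has at most $kT$ features. It is leak-free for any choice of the $q_t$, since (2) reads only features that it retains.

The *ideal closure* uses $q_t=q^*$, where $q^*(\cdot\mid v,x_v)$ is the law of $K(X)$ given $X_v=x_v$. It is obtained by drawing $\widetilde X_t$ from the law of $X$ given the visible values and setting $G_t=K(\widetilde X_t)$.

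The same draws supply a partner for $X$. Let

$$A_t=\{K(X)\cap K(\widetilde X_t)\subseteq V_t\},$$

choose $\tau$ uniformly from $\{0,\dots,T-1\}$, and put

$$X'=\widetilde X_\tau\ \text{ on }A_\tau,\qquad X'=X\ \text{ otherwise}.\tag{3}$$

For a vector-valued function $h$, define

$$\mathcal E(h)=\tfrac12\mathbb E\|h(X)-h(X')\|^2,\qquad \nu_t(h)=\mathbb E\big\|h(X)-\mathbb E[h(X)\mid V_t,X_{V_t}]\big\|^2 .$$

**Theorem 2** (Closure inequality). *Consider the ideal closure, for any distribution of $X$, any localizer of size at most $k$, and any $T\ge1$. The pair $(X,X')$ is exchangeable, and every $h$ satisfies*

$$\nu_T(h)\le\max\big\{4\,\mathcal E(h),\ 2e^{-T/(16k)}\nu_0(h)\big\}.$$

*In particular, $\Delta(V_T)\le\max\{4\,\mathcal E(f^*),\,2e^{-T/(16k)}\}$.*

Under Assumption A and $H_0$, Lemma 1(b) gives $\mathcal E(f^*)=0$. So after $O(k\log(2/\varepsilon))$ rounds, either the closure has gap below $\varepsilon$, or the pair witnesses a violation of (1) of size $\varepsilon/4$. Both members of the pair have the law of $X$, so no extrapolation is involved.

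The guesses can also be learned. Let

$$\delta=\max_{t<T}\mathbb E\,\mathrm{KL}\big(q^*(\cdot\mid V_t,X_{V_t})\,\|\,q_t(\cdot\mid V_t,X_{V_t})\big).$$

This is the largest cross-entropy regret in predicting $K(X)$ from a masked input, a task that needs no labels.

**Theorem 3** (Learned closure). *Under Assumption A and $H_0$, for any $q_0,\dots,q_{T-1}$,*

$$\Delta(V_T)\le2e^{-T/(8k)}+16\delta .$$

### C. Paired test

**Assumption B** (Conditional sampling). For any $v$ and any $x$ in the support, one can draw from the law of $X$ given $X_v=x_v$.

Let $\widehat f$ be independent of an i.i.d. inference sample $(X^i,Y^i)_{i\le m}$. Generate partners $X'^i$ independently by (3), and compute

$$D_i=l(\widehat f(X'^i),Y^i)-l(\widehat f(X^i),Y^i),\qquad \Lambda=\frac{\sum_iD_i}{(\sum_iD_i^2)^{1/2}},$$

with $0/0=0$. The *paired test* rejects if $\Lambda\ge\sqrt{2\log(1/\alpha)}$. Each observation costs at most $T$ conditional draws and $T+1$ calls to $K$. No model is refitted.

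**Theorem 4** (Type I error of the paired test). *Under Assumptions A and B and $H_0$, the paired test rejects with probability at most $\alpha$, for every $\widehat f$, $m$, $T$, and $\alpha\in(0,1)$.*

### D. One-split test on the closure

Assumption B is the kind of requirement that [1] set out to avoid. Theorem 3 allows us to avoid it too.

Take $T=\lceil8k\log m\rceil$. On an estimation sample of size $n$, fit $q_0,\dots,q_{T-1}$ in turn. Then fit $\widehat f$ to the full inputs and $\widehat g$ to the inputs masked by $V_T$. Generate closures $V^i$ independently on the inference sample, and set

$$D_i^{(1)}=l(\widehat g(V^i,X^i_{V^i}),Y^i)-l(\widehat f(X^i),Y^i)+\rho\xi_i,\qquad \Lambda^{(1)}=\frac{\sum_iD^{(1)}_i}{\sqrt m\,\widehat\sigma}.$$

Here $\rho>0$ is fixed, the $\xi_i$ are independent standard normal variables, and $\widehat\sigma$ is the sample standard deviation of the $D_i^{(1)}$. Reject when $\Lambda^{(1)}$ exceeds the upper $\alpha$ quantile of $N(0,1)$. Up to sign, this is the statistic of [1] with the closure in place of the original mask.

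**Assumption C** (Regret). For some $\gamma>0$, the quantity $\delta$ and the regrets of $\widehat f$ and $\widehat g$ are $O_p(n^{-\gamma})$. The regret of $\widehat g$ is relative to the best rule based on $(V_T,X_{V_T})$.

**Theorem 5** (Asymptotic null distribution). *Suppose Assumptions A and C hold, $m\to\infty$, and $m=o(n^{2\gamma})$. Under $H_0$, $\Lambda^{(1)}\to N(0,1)$ in distribution. The data distribution, $K$, $k$, and $d$ may depend on $n$.*

## III. Type II Error Analysis

### A. Power against leaking localizers

**Theorem 6** (Type II error). *(a) Suppose Assumption B holds, $0<\varepsilon<1$, and $T>16k\log(2/\varepsilon)$. If the ideal closure has $\Delta(V_T)\ge\varepsilon$, the regret of $\widehat f$ is at most $\varepsilon/32$, and*

$$m\ge2304\,\varepsilon^{-1}\log(1/\alpha),$$

*then the paired test has Type II error at most $2e^{-m\varepsilon/1200}$.*

*(b) Suppose Assumption C holds and $m=o(n^{2\gamma})$. If the learned closure has $\sqrt m\,\Delta(V_T)\to\infty$ in probability, then the Type II error of the one-split test tends to zero.*

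Two lower bounds on $\Delta(V_T)$ make these alternatives concrete. First, $\Delta(V_T)\ge\Delta_{kT}$. Hence, if no leak-free mask of size $kT$ comes within $\varepsilon$ of the Bayes risk, part (a) applies to *every* localizer of size $k$, however it encodes the outcome.

Second, for any fixed group $B$ of features, the ideal closure satisfies

$$\Delta(V_T)\ge\Delta(B^c)-T\,\mathbb P(K(X)\cap B\ne\emptyset).\tag{4}$$

Thus the test also detects a localizer that almost always omits a relevant group, even if the mask conveys all of that group's information.

### B. Independent features

Lemma 1(b) argues through an input that contains two explanations at once. In general such an input may be very improbable. For independent features, a large signal forces such inputs to be common.

For a subset $\mathcal Z$ of the support, define the contradiction at $x$ by

$$c_{\mathcal Z}(x)=\sum_y\max\big\{(f_y^*(z)-f_y^*(z'))^2:z,z'\in\mathcal Z,\ x\in C(z)\cap C(z')\big\},$$

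where an empty maximum is zero.

**Theorem 7** (Contradictions on typical inputs). *If the features are independent, the pair (3) satisfies, for every $\mathcal Z$,*

$$\mathcal E(f^*)\le\mathbb E\,c_{\mathcal Z}(X)+2\,\mathbb P(X\notin\mathcal Z).$$

The freedom to choose $\mathcal Z$ shows that the contradictions persist after rare explanations are discarded.

The experiment in [1] masks a small region and keeps the rest. For that case, drop the bound on $|K|$ and suppose $|\mathcal S(x)|\le s$. Choose at most one index, taking each $j\in\mathcal S(X)$ with probability $1/s$. Redraw $X_j$ to obtain $X^{[j]}$, and put $X'=X^{[j]}$ if $j\in\mathcal S(X^{[j]})$. In all other cases put $X'=X$.

**Theorem 8** (Small hypothesized sets). *Suppose the features are independent and can be sampled. With this partner, the paired test has level $\alpha$ for (1). Suppose further that some leak-free $V\supseteq K(X)$ has $\Delta(V)\ge\varepsilon$, the regret of $\widehat f$ is at most $\varepsilon/(8s)$, and $m\ge576\,s\,\varepsilon^{-1}\log(1/\alpha)$. Then the Type II error is at most $2e^{-m\varepsilon/(300s)}$.*

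## IV. Lower Bounds

### A. Size of the closure

**Theorem 9** (The quadratic size is necessary). *For $k\ge2$ and $d\ge k^2$, there are a data distribution with $X$ fully supported on $\{0,1\}^d$ and a localizer of size $k$ such that $H_0$ holds, yet $\Delta_r\ge1/9$ for all $r\le k(k-1)/4$.*

No repair can therefore use $o(k^2)$ features in general. Nor can a valid test have power above $\alpha$ throughout $\{\Delta_r\ge1/9\}$ for such $r$, because this class contains a null. The proof adapts the partition bound for the Tribes function in [23].

### B. Sample size

In this subsection $X$ is known to be uniform on $\{0,1\}^d$, with $d\ge2$. A test receives $N$ labeled observations, a localizer, and a predictor. It must have level $\alpha$ whenever (1) holds.

Put $f_v^*(x)=\mathbb E[f^*(X)\mid X_v=x_v]$. The Brier version of the population surrogate score of [4] is

$$I(K)=\mathbb E\|f^*(X)-f^*_{K(X)}(X)\|^2 .$$

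**Theorem 10** (Sample size lower bounds). *The following hold even if the supplied predictor equals $f^*$ under the alternative.*

*(a) For $\varepsilon\le1/2$, power $1/2$ against all alternatives whose ideal closure has gap at least $\varepsilon$ requires $N\ge\log(1/(4\alpha))/(4\varepsilon)$.*

*(b) For $k\ge128$ and $d\ge2k$, there is an alternative with $I(K)\ge1$ against which every test has power at most $\alpha+Ne^{-k/64}$.*

*(c) Let $d\ge\max(2k,20)$. If a test evaluates the localizer and the predictor only at its $N$ observations, then its power is at most $\alpha+N^22^{-k}$ against some alternative with $\Delta_{d/8}\ge3/8$.*

Part (a) matches Theorem 6(a). Part (b) explains why we measure separation through the closure and not through $I(K)$. When $d$ exceeds a constant multiple of $k^2$, the paired test detects the alternatives in (c) with $O(\log(1/\alpha))$ labels and $O(k)$ calls per label.

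## V. Examples

The features below are independent fair bits, with $d\ge3$. In every example $\Delta(K)=0$, so retraining on the original mask finds no gap.

**Example 1.** (*Coding by position*) Let $Y$ be the parity of $X$, and let $K=\{1\}$ or $\{2\}$ according to that parity. Then $\Delta(V_T)=1/2$, and Theorem 6(a) applies.

**Example 2.** (*An omitted switch*) Let $Y=X_1$ and $K=\{1\}$ if $X_3=1$, and let $Y=X_2$ and $K=\{2\}$ otherwise. Inequality (4) with $B=\{3\}$ gives $\Delta(V_T)\ge1/4$.

**Example 3.** (*A correct explanation*) Add feature 3 to both masks in Example 2. Now $H_0$ holds. The first round reveals the switch and the second reveals the selected bit, so $\Delta(V_2)=0$.

**Example 4.** (*A padded deletion*) Let $Y=X_1$, and let $\mathcal S=\{1,2\}$ or $\{1,3\}$ according to $X_1$. Theorem 8 applies with $V=\{1\}^c$, $s=2$, and $\varepsilon=1/2$.

## VI. Conclusions

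Under positivity, a correct explanation of size $k$ can be converted into a nearly sufficient leak-free one of size about $k^2$. When the conversion fails, the failure is testable evidence against the explanation.

**Strengths.** (i) The localizer is an arbitrary black box. (ii) Theorems 2–6 permit dependent features. (iii) The paired test is valid in finite samples and needs the same order of inference observations as a test of a fixed feature.

**Limitations.** (i) The size bound for the closure is informative only when $k^2\log(2/\varepsilon)$ is small relative to $d$. Small masked regions are covered only for independent features.

(ii) Positivity matters. If each input contains exactly one nonblank feature, which displays the label, then selecting it satisfies (1), but Lemma 1(b) fails. If inputs with two conflicting displays are possible but rare, (1) is false and may be rejected because of those rare inputs. Theorem 7 excludes this behavior only under independence.

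(iii) Nonrejection supports the closure, and does not certify $K$ itself.

(iv) The constants are not optimized, and we report no experiments.

## Appendix: Proofs

### A. Proof of Lemma 1

(a) We have $\Delta(K)=0$ exactly when $f^*$ is constant on each set $\{z\in C(x):K(z)=K(x)\}$. This set is contained in $C(x)$, and equals $C(x)$ if $K$ is leak-free.

(b) The values $x_{K(x)}$ and $x'_{K(x')}$ form a consistent assignment to at most $2k$ features. By Assumption A there is $z\in C(x)\cap C(x')$. Hence $f^*(x)=f^*(z)=f^*(x')$. ∎

### B. Proofs of Theorems 2 and 3 and of (4)

*Conditional laws.* Let $\mathcal F_t=\sigma(G_0,\dots,G_{t-1},X_{V_t})$, an increasing sequence of $\sigma$-fields. Given $X=x$, a history of guesses has probability $\prod_{i<t}q_i(g_i\mid v_i,x_{v_i})$, which depends on $x$ only through $x_{v_t}$. Therefore $V_t$ is leak-free, and the law of $X$ given $\mathcal F_t$ is its law given the visible values. In particular, $\nu_t=\nu_t(h)$ is the expected conditional variance given $\mathcal F_t$, and is nonincreasing.

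Let $\widetilde X_t$ be a conditionally independent copy of $X$ given $\mathcal F_t$. For the ideal closure it is the draw that produces $G_t$. For a learned closure it is used only in the proof. Swapping $X$ and $\widetilde X_t$ preserves both their conditional law and $A_t$, so the pair (3) is exchangeable. Put

$$e_t=\tfrac12\mathbb E\big[\|h(X)-h(\widetilde X_t)\|^2\mathbf 1_{A_t}\big].$$

Without the indicator this expression equals $\nu_t$. For the ideal closure, $\mathcal E(h)=T^{-1}\sum_{t<T}e_t$.

*A weighted variance.* Define

$$w_t=1+\frac{|K(X)\setminus V_t|}{k},\qquad \Psi_t=\min_a\mathbb E\big[w_t\|h(X)-a\|^2\big],$$

where $a$ ranges over $\mathcal F_t$-measurable vectors. Since $1\le w_t\le2$,

$$\nu_t\le\Psi_t\le2\nu_t.\tag{5}$$

The minimizer $a_t$ is a weighted conditional mean of $h(X)$. For a set $G$, let

$$u_t(G)=\mathbb E\big[\|h(X)-a_t\|^2\,\mathbf 1\{K(X)\cap G\not\subseteq V_t\}\mid\mathcal F_t\big].$$

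The weight never increases, and it drops by at least $1/k$ when $K(X)\cap G_t\not\subseteq V_t$. Also, $G_t$ is independent of $X$ given $\mathcal F_t$. Using $a_t$ as a candidate in $\Psi_{t+1}$ gives

$$\Psi_{t+1}\le\Psi_t-\frac1k\,\mathbb E\sum_Gq_t(G)u_t(G).\tag{6}$$

Next, $\|h(X)-h(\widetilde X_t)\|^2\le2\|h(X)-a_t\|^2+2\|h(\widetilde X_t)-a_t\|^2$. Multiply by $\mathbf 1_{A_t^c}$, take expectations, and use the symmetry. This gives

$$2(\nu_t-e_t)\le4\,\mathbb E\big[\|h(X)-a_t\|^2\mathbf 1_{A_t^c}\big]=4\,\mathbb E\sum_Gq^*(G)u_t(G).\tag{7}$$

*Theorem 2.* With $q_t=q^*$, (6) and (7) yield

$$\Psi_{t+1}\le\Psi_t-\frac{\nu_t-e_t}{2k}\le\Psi_t .$$

In a round with $e_t<\nu_t/2$, (5) then gives $\Psi_{t+1}\le(1-\frac1{8k})\Psi_t$. If there are at least $T/2$ such rounds, then

$$\nu_T\le\Psi_T\le e^{-T/(16k)}\Psi_0\le2e^{-T/(16k)}\nu_0.$$

Otherwise more than $T/2$ rounds have $e_t\ge\nu_t/2\ge\nu_T/2$, and so $\mathcal E(h)\ge\nu_T/4$. Finally, $\nu_T(f^*)=\Delta(V_T)$ and $\nu_0(f^*)\le1$. ∎

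*Theorem 3.* Take $h=f^*$. The inputs $X$ and $\widetilde X_t$ agree on $V_t$, so Lemma 1(b) applies on $A_t$ and gives $e_t=0$. Both $h$ and $a_t$ lie in the simplex, so $0\le u_t\le2$. We use

$$q^*\le2q_t+2(\sqrt{q^*}-\sqrt{q_t})^2,\qquad \sum_G(\sqrt{q^*}-\sqrt{q_t})^2\le\mathrm{KL}(q^*\|q_t).$$

Together with (7), these give $\nu_t/2\le2\,\mathbb E\sum_Gq_t(G)u_t(G)+4\delta$. By (5) and (6),

$$\Psi_{t+1}\le\Big(1-\frac1{8k}\Big)\Psi_t+\frac{2\delta}k .$$

Iterating from $\Psi_0\le2$ proves the claim. ∎

*Inequality (4).* Let $b(X)\le1$ be the conditional variance of $f^*(X)$ given $X_{B^c}$, summed over classes. Then $\mathbb E\,b(X)=\Delta(B^c)$. On $\{V_T\cap B=\emptyset\}$, the law of total variance shows that the conditional variance given $\mathcal F_T$ is at least $\mathbb E[b(X)\mid\mathcal F_T]$. Hence

$$\Delta(V_T)\ge\Delta(B^c)-\mathbb P(V_T\cap B\neq\emptyset).$$

Each $G_t$ has the marginal law of $K(X)$, so a union bound completes the proof. ∎

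### C. Proofs of Theorems 4–6

**Lemma A.1.** *Let $(X,X')$ be exchangeable, with $X'\perp Y\mid X$, and run the paired test with this partner.*

*(i) If $f^*(X)=f^*(X')$ almost surely, the rejection probability is at most $\alpha$.*

*(ii) If $\mathcal E(f^*)\ge\kappa>0$, the regret of $\widehat f$ is at most $\kappa/8$, and $m\kappa\ge576\log(1/\alpha)$, then the Type II error is at most $2e^{-m\kappa/300}$.*

*Proof.* (i) The probability of $(x,x',y)$ is $\mathbb P(X=x,X'=x')f_y^*(x)$, which is symmetric in $x$ and $x'$. Thus the $D_i$ are independent and symmetric. Given their absolute values, Hoeffding's inequality yields $\mathbb P(\Lambda\ge z)\le e^{-z^2/2}$ for $z>0$.

(ii) Write $E_*=\mathcal E(f^*)$. Since $\mathcal E(h)\le2\mathbb E\|h(X)\|^2$, we have $\mathcal E(\widehat f-f^*)\le E_*/4$. Exchangeability and the Cauchy–Schwarz inequality give

$$\mu:=\mathbb ED_1=\mathbb E\big\langle f^*(X)-f^*(X'),\widehat f(X)-\widehat f(X')\big\rangle\ge2E_*-2\sqrt{E_*\cdot E_*/4}=E_* .$$

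Also $|D_1|\le2$ and $D_1^2\le8\|\widehat f(X)-\widehat f(X')\|^2$. The triangle inequality gives $\mathcal E(\widehat f)\le9E_*/4$, so $\mathbb ED_1^2\le16\,\mathcal E(\widehat f)\le36\mu$.

Bernstein's inequality, and the multiplicative Chernoff bound for $D_i^2/4\in[0,1]$, now give

$$\mathbb P\Big(\sum_iD_i\le\frac{m\mu}2\Big)\le e^{-m\mu/300},\qquad \mathbb P\Big(\sum_iD_i^2\ge72m\mu\Big)\le e^{-3m\mu}.$$

Outside these events, $\Lambda\ge\sqrt{m\mu/288}\ge\sqrt{2\log(1/\alpha)}$. ∎

Theorem 4 follows from Lemma 1(b) and part (i). Under the conditions of Theorem 6(a), Theorem 2 gives $\mathcal E(f^*)\ge\varepsilon/4$, so part (ii) applies with $\kappa=\varepsilon/4$.

For Theorems 5 and 6(b), condition on the estimation sample. The $D_i^{(1)}$ are i.i.d., with uniformly bounded fourth moments and variance $\sigma_n^2\in[\rho^2,\rho^2+4]$. By Assumption C their mean is $\mu_n=\Delta(V_T)+O_p(n^{-\gamma})$. The Chebyshev and Berry–Esseen inequalities, which apply uniformly over the estimation sample, give

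$$\widehat\sigma/\sigma_n\xrightarrow{p}1,\qquad \Lambda^{(1)}-\sqrt m\,\mu_n/\widehat\sigma\xrightarrow{d}N(0,1).$$

Under $H_0$, Theorem 3 gives $\sqrt m|\mu_n|\le2m^{-1/2}+O_p(\sqrt m\,n^{-\gamma})=o_p(1)$. Under the conditions of Theorem 6(b), $\sqrt m\,\mu_n\to\infty$ in probability. ∎

### D. Proofs of Theorems 7 and 8

*Theorem 7.* We use the dual BKR inequality of Kahn, Saks, and Smyth [24], in its form for finite product measures [25]. Say that $z$ forces an event $U$ on $J$ if every point agreeing with $z$ on $J$ lies in $U$. If $Z$ and $\widetilde Z$ are independent draws from a product measure, then

$$\mathbb P\big(\exists\text{ disjoint }J,J':Z\text{ forces }U\text{ on }J,\ \widetilde Z\text{ forces }L\text{ on }J'\big)\le\mathbb P(Z\in U\cap L).\tag{8}$$

Fix $t$ and take $h=f^*$. Pairs with $X\notin\mathcal Z$ or $\widetilde X_t\notin\mathcal Z$ contribute at most $2\mathbb P(X\notin\mathcal Z)$ to $e_t$. By symmetry, the remaining contribution is

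$$\sum_y\mathbb E\big[(f_y^*(X)-f_y^*(\widetilde X_t))_+^2;\ A_t,\ X,\widetilde X_t\in\mathcal Z\big].\tag{9}$$

Fix $y$ and thresholds $\theta<\theta'$. Let $U$ be the union of the cells $C(z)$ with $z\in\mathcal Z$ and $f_y^*(z)>\theta'$. Define $L$ in the same way with $f_y^*(z)<\theta$.

Given $\mathcal F_t$, the hidden coordinates of $X$ and $\widetilde X_t$ are independent draws from a product measure. Suppose the event in (9) occurs, with $f_y^*(X)>\theta'$ and $f_y^*(\widetilde X_t)<\theta$. Then the two draws force the sections of $U$ and $L$ on the disjoint sets $K(X)\setminus V_t$ and $K(\widetilde X_t)\setminus V_t$. Applying (8) conditionally and averaging bounds this probability by $\mathbb P(X\in U\cap L)$.

Now integrate over the thresholds, using

$$(a-b)_+^2=2\iint\mathbf 1\{b<\theta<\theta'<a\}\,d\theta\,d\theta',$$

and sum over $y$. This bounds (9) by $\mathbb E\,c_{\mathcal Z}(X)$. Averaging over $t$ proves the theorem. ∎

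*Theorem 8.* If $x$ and $x'$ differ exactly at $j$, then

$$\mathbb P(X=x,X'=x')=s^{-1}\mathbb P(X=x)\mathbb P(X_j=x_j')\mathbf 1\{j\in\mathcal S(x)\cap\mathcal S(x')\}.$$

By independence this is symmetric, so the pair is exchangeable. Since $X'\in C(X)$, Lemma A.1(i) gives the level.

Let $V\supseteq K(X)$ be leak-free. Given $(V,X_V)$, the hidden features are independent with their original laws. For $j\notin V$, the input $X^{[j]}$ has the same conditional law as $X$, so $K(X^{[j]})\subseteq V$ almost surely. Thus $j\in\mathcal S(X)\cap\mathcal S(X^{[j]})$. The conditional Efron–Stein inequality gives

$$\Delta(V)\le\tfrac12\sum_j\mathbb E\big[\mathbf 1\{j\notin V\}\|f^*(X)-f^*(X^{[j]})\|^2\big]\le s\,\mathcal E(f^*).$$

Apply Lemma A.1(ii) with $\kappa=\varepsilon/s$. ∎

### E. Proof of Theorem 9

Arrange the first $k^2$ bits as a $k\times k$ matrix, and let $Y=1$ if every row contains a one. When $Y=1$, let $K$ select the first one in each row. When $Y=0$, let it select the first zero row. Then $|K|=k$ and $H_0$ holds.

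Under $\mu_1$, each row independently has a single one in a uniform position. Under $\mu_0$ and $\mu_2$, one uniformly chosen row instead has zero or two ones, respectively, placed uniformly. Any further bits are independent and fair. Let $X$ follow the equal mixture of $\mu_0$, $\mu_1$, and the uniform distribution.

Let $C$ be a subcube fixing at most $r$ bits, with $\mu_1(C)>0$. Let $z_i$ count its fixed zeros in row $i$. Changing row $i$ to have zero or two ones multiplies the probability of $C$ by the following factors.

- If $C$ fixes a one in that row, the factors are $0$ and $2(1-\frac{z_i}{k-1})$.
- Otherwise they are $\frac k{k-z_i}$ and $1-\frac{z_i}{k-1}$.

In both cases the sum is at least $2(1-\frac{z_i}{k-1})$. Averaging over $i$ gives

$$\mu_0(C)+\mu_2(C)\ge2\Big(1-\frac r{k(k-1)}\Big)\mu_1(C)\ge\tfrac32\mu_1(C).\tag{10}$$

This also holds trivially if $\mu_1(C)=0$.

Let $V$ be leak-free with $|V|\le r$. Let $\varphi(x)$ be the probability, given $X=x$, that the Bayes classifier based on $(V,X_V)$ outputs one. By leak-freeness and full support, $\varphi$ is a nonnegative combination of indicators of subcubes fixing at most $r$ bits. Since $\varphi\le1$, (10) gives $\mu_0(\varphi)\ge\frac32u-1$, where $u=\mu_1(\varphi)$. The classification error is therefore at least

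$$\tfrac13\big(\mu_0(\varphi)+1-u\big)\ge\tfrac13\max(1-u,u/2)\ge\tfrac19 .$$

With $p=\mathbb P(Y=1\mid V,X_V)$, we conclude that $\Delta(V)=\mathbb E\,2p(1-p)\ge\mathbb E\min(p,1-p)\ge1/9$. ∎

### F. Proof of Theorem 10

In (a) and (b), the same localizer and predictor are supplied under both hypotheses, so calls to them carry no information.

(a) Let $K\equiv\{2\}$. Under the null, $Y$ is an independent fair bit. Under the alternative, $Y=X_1$ with probability $(1+\sqrt{2\varepsilon})/2$, independently of $X$. Then $\Delta(V_T)=\varepsilon$, and the Kullback–Leibler divergence per observation is at most $2\varepsilon$. Data processing gives $2N\varepsilon\ge\frac12\log(1/\alpha)-\log2$.

(b) Group the first $2k$ bits into pairs. Let $K$ keep the larger bit of each pair, taking the first in a tie. Let $U$ be the event that these $2k$ bits contain at least $9k/8$ ones. Let $X''$ be obtained by redrawing all bits outside $K(X)$.

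The counts for $X$ and $X''$ are each sums of $2k$ independent bits, with means $k$ and $5k/4$. By Hoeffding's inequality, both $\mathbb P(X\in U)$ and $\mathbb P(X''\notin U)$ are at most $e^{-k/64}$. For $Y=\mathbf 1\{X\in U\}$, Jensen's inequality gives

$$I(K)\ge2\big(\mathbb P(X''\in U)-\mathbb P(X\in U)\big)^2\ge2(1-2e^{-2})^2\ge1.$$

The sample is within total variation $Ne^{-k/64}$ of a sample from the null $Y\equiv0$.

(c) Write $x=(a,u)$, where the address $a$ has $k-1$ bits and $u$ has $M=d-k+1\ge d/2$ bits. For a map $\pi:\{0,1\}^d\to\{1,\dots,M\}$, let $Y=u_{\pi(x)}$, and let $K(x)$ keep the address and that bit. Supply the Bayes rule as the predictor.

If $\pi$ depends only on $a$, then $H_0$ holds. Compare a uniformly random map of this kind with a uniformly random map on all inputs. Given sampled inputs with distinct addresses, the observed values of $\pi$ are independent and uniform in both cases. The two observation laws are therefore within total variation $N(N-1)2^{-k}$.

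Under the second prior, the labels of different inputs are independent, and the label of $x$ has mean equal to the fraction of ones in $u$. A subcube fixing at most $d/8\le M/4$ bits has at least $2^{3d/4}$ points, and its expected average label lies in $[3/8,5/8]$. By Hoeffding's inequality and a union bound, all these averages lie in $[1/4,3/4]$, except with probability at most

$$2\cdot3^d\exp(-2^{3d/4}/32)\le2^{-d}.$$

On this event, every leak-free mask of size at most $d/8$ has gap at least $2\cdot\frac14\cdot\frac34=\frac38$. Conditioning the prior on the event changes the average power by at most $2^{-d}$. Some such alternative therefore has power at most $\alpha+N(N-1)2^{-k}+2^{-d}\le\alpha+N^22^{-k}$. ∎
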